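\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\SC}{\operatorname{SC}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tq}{\widetilde q}

\title{Near-Perfect Consistency with Constant Robustness\\ for Strategyproof Facility Location in $\mathbb{R}^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider strategyproof mechanisms that receive a prediction of an optimal facility location in $\R^d$ and aim to minimize the agents' total distance to the facility.
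For $d\ge2$, the known guarantees for this problem lose all robustness as their consistency approaches $1$.
In the Euclidean plane, consistency $1+\eps$ forces robustness $\Omega(\eps^{-1/2})$ on every deterministic anonymous mechanism, and the best previous randomized guarantee has the same order.
We show that randomization removes this divergence.
For every $d$ there is a constant $B_d$ such that, for every $\eps>0$, some anonymous mechanism in Euclidean $\R^d$ is strategyproof in expectation, $(1+\eps)$-consistent, and $B_d$-robust.
The constant depends on neither $\eps$ nor the number $n$ of agents, and a correct prediction is returned exactly with probability at least $1-\eps$.

We also show that $\eps$ cannot be zero.
For every $d\ge2$ and every $\ell_p$ distance with $1<p<+\infty$, a $1$-consistent mechanism that is strategyproof in expectation has robustness at least $n/2-1$, and robustness $n+1$ is attainable.
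In each Euclidean space of dimension at least two, the optimal robustness is therefore bounded over all consistency levels above $1$ and is $\Theta(n)$ at $1$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Facility location is the standard test case for approximate mechanism design without money \cite{procaccia}.
Agents report their locations, a planner places a facility, and each agent pays her distance to it.
The planner wants a small total distance and must ensure that nobody gains by lying.
On the line, the median achieves both goals exactly \cite{moulin}.
In higher dimensions, the coordinate-wise median is strategyproof but only approximately optimal \cite{gravin}.

\paragraph{Learning-Augmented Facility Location.}
Agrawal et al.\ \cite{agrawal} proposed to recover the lost efficiency from a prediction of an optimal location.
A mechanism is then judged by its \emph{consistency}, the approximation ratio when the prediction is correct, and its \emph{robustness}, the ratio when the prediction is arbitrary.
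Their coordinate-wise median with predictions (CMP) places virtual agents at the prediction before taking medians.
Gravin and Jia \cite{gravin} analyzed CMP in high-dimensional Euclidean spaces.
Chan, Lin, and Wang \cite{chan} determined its guarantees for all $\ell_p$ distances, exactly in the plane and asymptotically in high dimensions.

\paragraph{The Price of Trusting the Prediction.}
For $1<p<+\infty$, the planar formulas of \cite{chan} show that CMP pays robustness $\Theta(\eps^{-(p-1)/p})$ for consistency $1+\eps$.
In the Euclidean plane, no deterministic anonymous mechanism does better \cite{agrawal}.
Barak \cite{barak} improved the planar guarantees by rotating the axes at random, but his robustness bound also grows as $\eps^{-1/2}$.
Under each of these guarantees, a planner who wants almost the full value of a good prediction must accept an almost unlimited loss from a bad one.
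This raises the following question.

\begin{quote}
\emph{Must the robustness of a strategyproof mechanism diverge as its consistency approaches one?}
\end{quote}

\subsection{Our Contributions}

We answer the question for mechanisms that are strategyproof in expectation, in every Euclidean space.

\paragraph{Constant Robustness at Near-Perfect Consistency.}
The answer is no.
For every $d$ there is a constant $B_d$ such that consistency $1+\eps$ and robustness $B_d$ can be achieved together for every $\eps>0$ (Theorem~\ref{thm:main}).
The mechanism is exactly strategyproof in expectation, uses no payments, and receives only one predicted point.
Our constant $B_d$ is very large, and we make no attempt to optimize it.

We design the agents' expected cost as a function on $\R^d$ and only afterwards find a lottery that induces it.
A potential-theoretic lemma makes this possible: a lottery in $\R^d$ can imitate a facility placed in $\R^{d+1}$, as well as small smooth perturbations of the resulting cost function.
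We use this freedom to join two rules.
The first respects unanimity.
The second leaves the prediction only when the reports lie in a cone narrower than a halfspace, which proves the prediction wrong.
The main work is to pass from one rule to the other without creating an incentive to lie.
A sampling argument with signed weights then makes the result tolerate outliers.

\paragraph{Tight Bounds at Perfect Consistency.}
At $\eps=0$ the picture changes.
For $d\ge2$ and $1<p<+\infty$, the best robustness of a $1$-consistent mechanism in $\ell_p(\R^d)$ lies between $n/2-1$ and $n+1$ (Theorem~\ref{thm:perfect}).
The lower bound holds for all randomized mechanisms, without anonymity, continuity, or any restriction on the support.
Its proof moves agents far away, one at a time, until the prediction becomes optimal, while strategyproofness keeps the expected output away from it.

\subsection{Additional Related Work}

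\paragraph{Strategyproof Facility Location.}
Deterministic lower bounds in several dimensions rest on characterizations by coordinate-wise rules \cite{peters,jia}.
No such characterization is known under strategyproofness in expectation.
Predictions were brought to mechanism design by Agrawal et al.\ \cite{agrawal} and Xu and Lu \cite{xu}.
Later work treats randomized mechanisms for the maximum cost \cite{balkanski}, general metric spaces \cite{chen}, and weighted agents \cite{shi}.
The last paper also rules out perfect consistency with bounded robustness for deterministic mechanisms in its model.

\paragraph{Origins of the Techniques.}
Gomes et al.\ \cite{gomes} study mechanisms that may place the facility in an extra dimension.
For $d=1$, the function $U$ below is the cost under their augmented midpoint mechanism.
Our intermediate rule adds a common amount to all costs, a form of money burning \cite{hartline}, which we later replace by a rare distant outcome.
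Absorbing a small incentive error by mixing in a strictly truthful mechanism follows Nissim, Smorodinsky, and Tennenholtz \cite{nissim}.
The Kelvin transform and the inversion of Riesz potentials are classical \cite{landkof}.
The truncated powers in our sampling argument play the same role as in the construction of Archimedean copulas \cite{mcneil}.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Settings}

Fix $d\ge2$.
A profile $\bx=(x_1,\dots,x_n)$ lists the locations in $\R^d$ of the agents $N=\{1,\dots,n\}$.
The social cost of a facility $y$ is $\SC(\bx,y)=\sum_i|x_i-y|$, and its minimum over $y$ is $\OPT(\bx)$.
Here $|\cdot|$ is the Euclidean norm.
In Section~\ref{sec:perfect} it is replaced by the $\ell_p$ norm.

A mechanism maps a profile and a prediction $\widehat f\in\R^d$ to a random point $M(\bx,\widehat f)$ with finite expected norm.
It is \emph{strategyproof in expectation} if, for all $\bx$, $\widehat f$, $i$, and $x_i'$,
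\begin{align*}
 \E\,\bigl|x_i-M(\bx,\widehat f)\bigr|\le\E\,\bigl|x_i-M((x_i',\bx_{-i}),\widehat f)\bigr|.
\end{align*}
It is \emph{anonymous} if permuting the reports does not change the output distribution.
It is $\beta$-\emph{robust} if its expected social cost is always at most $\beta\OPT(\bx)$.
It is $\alpha$-\emph{consistent} if that cost is at most $\alpha\OPT(\bx)$ whenever $\widehat f$ is optimal.
The prediction does not depend on the reports, so we translate it to the origin throughout.

\subsection{Cost Functions of Lotteries}

\begin{definition}[Realizable Function]
A function $f:\R^d\to\R$ is \emph{realizable} if $f(x)=\int|x-z|\,\mu(dz)+b$, where $b\ge0$ and $\mu$ is a finite nonnegative measure with finite first moment.
We write $f\succeq f'$ if $f-f'$ is realizable.
\end{definition}

If $f(x)/|x|\to1$ at infinity, then $\mu$ is a probability measure, and $f$ is the expected cost under a lottery plus a common \emph{surcharge} $b$.

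The Kelvin transform of $f$ is $f^*(\xi)=|\xi|f(\xi/|\xi|^2)$, extended to $\xi=0$ by continuity.
It is an involution that exchanges $1$ and $|x|$, and it sends $|x-z|$ to $|z|\,\bigl|\xi-z/|z|^2\bigr|$ for $z\ne0$.
Hence it preserves realizability.
Let $\B(y,s)$ be the closed ball with center $y$ and radius $s$, and put
\begin{align*}
 H_{y,s}(x)=\sqrt{|x-y|^2+s^2},\qquad H=H_{0,1}=H^*,\qquad
 \|f\|=\|f\|_{C^{2d+2}(\B(0,2))}+\|f^*\|_{C^{2d+2}(\B(0,2))}.
\end{align*}
All bounds on derivatives $\partial^\alpha$ refer to multi-indices of order $|\alpha|\le2d+2$.
We fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

\begin{lemma}\label{lem:potential}
The following hold, where $K$ depends only on $d$, and $K_A$ only on $d$ and $A$.
\begin{enumerate}
\item[(a)] Each $H_{y,s}$ is realizable. If $s,s'>0$ and $A^{-1}\le H_{y,s}/H_{y',s'}\le A$ everywhere, then $H_{y,s}\succeq A^{-3d-2}H_{y',s'}$.
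\item[(b)] If $\|f\|<\infty$, then $f\succeq-K\|f\|H$. If $f$ is supported in $\B(y,s)$ and $|\partial^\alpha f|\le As^{1-|\alpha|}$, then $f\succeq-KAH_{y,s}$.
\item[(c)] Suppose that $f$ is supported in $\B(0,1)$ and equals $b_1|x|+b_2|x|^{3/2}+f_0(x)$ on $\B(0,2)$, where $0\le b_1\le A$, $A^{-1}\le b_2\le A$, $f_0(0)=0$, and $|\partial^\alpha f_0|\le A|x|^{2-|\alpha|}$ for $x\ne0$. Then $f\succeq-K_AH$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Under stereographic projection onto the unit sphere of $\R^{d+1}$, the images of $x$ and $z$ are at distance $2|x-z|/(H(x)H(z))$, and surface measure is proportional to $H(z)^{-2d}dz$.
The average distance from a point of the sphere to the rest of the sphere is constant.
Thus $\int|x-z|H(z)^{-2d-1}dz$ is a positive multiple of $H(x)$.
After translating and scaling, $H_{y,s}$ is realized for $s>0$ by the density $c_ds^{d+1}H_{y,s}(z)^{-2d-1}$.
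Since $s=\min H_{y,s}$, comparing densities gives the second claim.

(b) First let $f$ be supported in $\B(0,2)$.
Away from the origin, the Fourier transform of $|x|$ is a nonzero multiple of $|\xi|^{-d-1}$.
So for a suitable multiple $k$ of $(-\Delta)^{(d+1)/2}f$, the transforms of $|\cdot|*k$ and $f$ agree away from the origin.
The function $k$ is bounded by $K\|f\|$, because $|\xi|^{d+1}\widehat f(\xi)$ is integrable.
Outside $\B(0,3)$, it is the convolution of $f$ with a kernel homogeneous of degree $-2d-1$.
Hence $|k|\le K\|f\|H^{-2d-1}$.
Moreover, $\widehat k(\xi)=O(|\xi|^{d+1})$, so $k$ has zero integral and zero first moments.
By dominated convergence, $|\cdot|*k$ tends to zero at infinity.
The difference $|\cdot|*k-f$ is a polynomial, and is therefore zero.
Comparing $k$ with the density in (a) proves the claim.

For general $f$, apply this to $\chi(|x|)f$ and to the Kelvin transform of $(1-\chi(|x|))f$.
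The last assertion follows by translating and scaling.

(c) Let $Q=\int_0^1H_{0,t}\,t^{-1/2}dt$.
By scaling, $\int_0^\infty(H_{0,t}(x)-t)t^{-1/2}dt=c|x|^{3/2}$ for some $c>0$.
The part of this integral over $t\ge1$ is smooth in $x$, and $Q^*$ is smooth.
Thus $Q-c\chi(|x|)|x|^{3/2}$ has finite norm, as does $(1-\chi(|x|))|x|$.
By (b),
\begin{align*}
 f\succeq(b_2/c)\,Q+\chi(|x|)f_0-K_AH.
\end{align*}
Split $\chi(|x|)f_0$ by a smooth dyadic partition of unity.
By (a) and (b), the piece at scale $2^{-m}$ is $\succeq-K_A2^{-m}H_{0,2^{-m}}$.
By (a), $Q\succeq K^{-1}\sum_{m\ge0}2^{-m/2}H_{0,2^{-m}}$.
The term $(b_2/c)Q$ therefore absorbs all but boundedly many pieces, and each remaining piece is $\succeq-K_AH$.
\end{proof}

\section{Constant Robustness at Near-Perfect Consistency}\label{sec:main}

This section proves our main result.

\begin{theorem}\label{thm:main}
For every $d\ge2$ there is a constant $B_d$ with the following property.
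For every $\eps\in(0,1)$, there is an anonymous mechanism in Euclidean $\R^d$ that is strategyproof in expectation, $(1+\eps)$-consistent, and $B_d$-robust for all population sizes.
When the prediction is optimal, the mechanism returns it with probability at least $1-\eps$.
\end{theorem}

The core of the proof is a rule that may use a surcharge and that treats its input as a set.
A single outlier can make this rule return the origin, so it is not yet robust.

\begin{proposition}\label{prop:core}
There are constants $\gamma\in(0,\frac12)$ and $K$, Lipschitz functions $\varphi_1,\dots,\varphi_D:\R^d\to\R$, and a function $C(x,z)$, all depending only on $d$, with the following properties.
Here $z,z'$ range over the vectors $z(T)=(\min_{t\in T}\varphi_l(t))_{l\le D}$ of finite nonempty sets $T\subset\R^d$.
\begin{enumerate}
\item[(i)] $C(x,z(\{a\}))=|x-a|$, and $|C(x,z)-C(x,z')|\le K|z-z'|$.
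\item[(ii)] If $C(\cdot,z)\ne|\cdot|$, then there are an index $l$ with $z_l>0$ and a unit vector $u$ such that $\varphi_l(t)>0$ implies $\langle u,t\rangle>\gamma|t|$.
\item[(iii)] $C(x,z(T\cup\{x\}))\le C(x,z(T\cup\{x'\}))$ for all $x,x'$ and all finite $T$, possibly empty.
\item[(iv)] $C(\cdot,z)$ is realizable.
\end{enumerate}
\end{proposition}

We first describe the construction informally.
In each of many directions, the facility advances from the origin for as long as every agent benefits.
We use two versions of this rule.
Version $0$ is unanimous.
Version $1$ charges a penalty of order $\gamma$ for advancing, which gives (ii) but destroys unanimity.
We use version $0$ when $T$ is concentrated and version $1$ when it is spread out.
The spread is measured by the ratio of the radius of $T$ to the largest advance.

Switching versions changes costs by a small relative amount $\tau$, and two kinds of agents can influence the switch.
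The farthest agents determine the radius.
We let them vote on an overshoot of weight $\eta\gg\tau$, which gives them a strict reason to report that radius correctly.
The agents who stop the advance determine the other term of the ratio.
We compute the cost at such an agent's location from that location itself, instead of from the reported advance, which removes her influence on the switch to first order.
Lemma~\ref{lem:potential} shows that the function obtained in this way is still realizable.

\subsection{Construction}

\paragraph{Parameters.}
Put $\kappa_0=100d$ and $\kappa_1=400\kappa_0$.
We choose a large $L\ge400\kappa_1$ and then positive numbers
\begin{align*}
 \omega\gg\theta_0\gg\theta\gg s_0\gg\eta\gg\tau\gg\gamma,
\end{align*}
each sufficiently small in terms of $d$, $L$, and the earlier ones.
Until Section~\ref{subsec:mechanism}, the letters $K$ and $c$ denote positive constants that do not depend on $\eta,\tau,\gamma$, and $\asymp$ denotes equality up to such constants.
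A constant that is used to choose a parameter depends only on earlier parameters.
Constants written $K_\tau$ may also depend on $\eta$ and $\tau$.

\paragraph{Directions and Statistics.}
Choose finitely many unit vectors $u_j$, $j\in J$, with weights $w_j>0$, such that $u_{-j}=-u_j$ and $w_{-j}=w_j$.
We require that every unit vector be within distance $\omega$ of some $u_j$, and that $\sum_jw_jf(u_j)$ be $2d$ times the spherical average of $f$ for every polynomial $f$ of degree at most four.
Carath\'eodory's theorem gives a finite weighted set with the last property, and averaging finitely many rotated and negated copies gives the others.
Write $\ell_j(x)=\langle u_j,x\rangle$, so that $\sum_jw_j\ell_j(x)^2=2|x|^2$.
For $k\in J$, fix a positively homogeneous function $\nu_k$, smooth away from $0$, such that $0.9|x|\le\nu_k(x)\le|x|$, and $\nu_k(x)=\ell_k(x)$ whenever $\ell_k(x)\ge0.95|x|$.

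For each version $v\in\{0,1\}$, define the marginal gain
\begin{align*}
 e_j^v(x,t)=\ell_j(x)-t-v\gamma\bigl(|x|+\sqrt{t_+|x|}\bigr).
\end{align*}
It decreases in $t$ at rate at least one, so it has a unique zero $t=\pi_j^v(x)$.
We have $\pi_j^0=\ell_j$ and $0\le\ell_j(x)-\pi_j^1(x)\le2\gamma|x|$, and implicit differentiation shows that $\pi_j^1$ is Lipschitz.
The \emph{levels} and \emph{radii} of $T$ are
\begin{align*}
 h_j^v=\min_{t\in T}\pi_j^v(t),\qquad R_k=\max_{t\in T}\nu_k(t).
\end{align*}
Thus the functions $\varphi_l$ are the $\pi_j^v$ and the $-\nu_k$.
For all $i,j,k\in J$,
\begin{equation}\label{eq:cone}
\begin{gathered}
 h_j^0+h_{-j}^0\le0,\qquad |h_j^0|\le2R_k,\qquad |h_i^0-h_j^0|\le2R_k|u_i-u_j|,\\
 0\le h_j^0-h_j^1\le4\gamma R_k,\qquad 0.9R_i\le R_k.
\end{gathered}
\end{equation}
We define $C(x,z)$ for all $z$ in the convex cone $\mathcal Z$ given by \eqref{eq:cone}.
Let $R=\max_kR_k$.

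\paragraph{Base Cost.}
Fix a version and omit its superscript.
Put
\begin{align*}
 q_j=(h_j)_+,\qquad r=\max_jq_j,\qquad \bar q_j=q_j-q_{-j},\qquad \sigma_j=\ell_j(x)-\bar q_j.
\end{align*}
At most one of $q_j,q_{-j}$ is positive.
Assume for now that $r>0$, and define
\begin{align}
 W_j&=2q_j\ell_j(x)-q_j^2-v\gamma\bigl(1-\chi(4|x|/r)\bigr)\bigl(2q_j|x|+\tfrac43q_j^{3/2}|x|^{1/2}\bigr),\label{eq:W}\\
 W&=\sum_jw_jW_j,\qquad P=\sqrt{|x|^2-(1-\tau^2)W}.\notag
\end{align}
For $|x|\ge r/2$ we have $W_j=2\int_0^{q_j}e_j(x,t)\,dt$.
We call the term containing $\gamma$ in \eqref{eq:W} the \emph{penalty}.
Without it,
\begin{align*}
 |x|^2-W=\tfrac12\sum_jw_j\sigma_j^2=|x-y|^2+s^2,\qquad y=\sum_jw_jq_ju_j,
\end{align*}
for some $s\ge0$.
Evaluating at $x=0$ and at $x=y$ gives $cr^2\le|y|^2+s^2\le dr^2$ and $|\bar q_j-\ell_j(y)|\le Ks$.
The penalty is at most $K\gamma r(|x|+r)$.
Hence, with or without it,
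\begin{align}
 P\asymp|x-y|+s+\tau r,\qquad c\tau(|x|+r)\le P\le K(|x|+r),\qquad |\sigma_j|\le KP.\label{eq:P}
\end{align}
All estimates below also hold if the coefficient $v\gamma$ in \eqref{eq:W} is replaced by any number in $[0,\gamma]$.

Two quantities measure how far the advance has passed $x$:
\begin{align*}
 \ex(x)=\max_{j:q_j>0}\bigl(q_j-\ell_j(x)\bigr),\qquad
 V(x)=\max_j\int_0^{q_j}\bigl(t-\ell_j(x)\bigr)_+dt\le r\ex(x)_+.
\end{align*}
We say that $x$ \emph{objects} if $V(x)>\theta_0r(|x|+r)$.
Fix a smooth function $\zeta(x,q)\in[0,1]$, invariant under joint scaling, that equals $1$ when $x$ does not object and $0$ when $V(x)\ge2\theta_0r(|x|+r)$.
In particular, $\zeta=0$ for $|x|\le r/4$.

\paragraph{Adjusted Levels.}
Let $\mathcal E=\{(\ell_j(u))_j:|u|=1\}\subset\R^J$, and measure distances in $\R^J$ by the maximum norm.
Choose smooth functions $X_j:\R^J\to[0,1]$ such that
\begin{itemize}
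\item $X_j(a)=0$ if $|a_j|\ge2\theta$ or $\dist(a,\mathcal E)\le\theta_0$;
\item $X_j(a)=1$ if $|a_j|\le\theta$ and $\dist(a,\mathcal E)\ge4\theta_0$;
\item $\partial_iX_j(a)=0$ whenever $|a_i|<\theta$.
\end{itemize}
To obtain them, take a smooth function that is $0$ within distance $2\theta_0$ of $\mathcal E$ and $1$ beyond distance $3\theta_0$.
Evaluate it at the vector with entries $a_i(1-\chi(|a_i|/\theta))$, and multiply by $\chi(|a_j|/\theta)$.
The \emph{adjusted levels} are
\begin{align*}
 \tq_j=\bar q_j+X_j(\sigma/P)\,\sigma_j.
\end{align*}
They depend on $x$, and $\tq_j=\ell_j(x)$ wherever $X_j(\sigma/P)=1$.

\begin{lemma}\label{lem:adjusted}
\begin{enumerate}
\item[(a)] If $|x-y|\ge K(s+\tau r)$, then $\tq=\bar q$. For all $x$ and $j$, $|\tq_j-\bar q_j|\le r/100$.
\item[(b)] If $q_j\ge r/2$, $|x|\le3Lr$, $|\sigma_j|<\theta P$, and $\ex(x)<\theta P$, then $X_j=1$ near $\sigma/P$.
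\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $|\sigma_j-\ell_j(x-y)|\le Ks$ and $\bigl|P-|x-y|\bigr|\le s+K\tau(|x-y|+r)$.
So $\dist(\sigma/P,\mathcal E)\le\theta_0$ once $|x-y|\ge K(s+\tau r)$, where $K$ does not depend on $\theta$.
For the remaining $x$, we have $|\tq_j-\bar q_j|\le2\theta P\le K\theta r$.

(b) Otherwise there is a unit vector $u$ with $|\sigma_i/P-\ell_i(u)|\le5\theta_0$ for all $i$.
Then $a=x-Pu$ satisfies $|\bar q_i-\ell_i(a)|\le5\theta_0P\le r/100$ for all $i$, and so $|a|\le1.1r$.
Hence $q_i>0$ whenever $|u_i-u_j|\le1/5$.
For these $i$, the bound on $\ex(x)$ gives $\ell_i(u)\ge-6\theta_0$.
But $|\ell_j(u)|\le6\theta_0$, so a direction $u_i$ within $\omega$ of the direction of $u_j-u/10$ has $|u_i-u_j|\le1/5$ and $\ell_i(u)<-1/20$.
This is a contradiction.
\end{proof}

\paragraph{The Overshoot.}
Let $\lambda_k$ be proportional to $\prod_j\chi\bigl(1+(\tq_j/\tq_k-1)/\omega^2\bigr)$ if $\tq_k>0$, and zero otherwise, with $\sum_k\lambda_k=1$.
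These weights are smooth functions of $\tq$, and locally they depend only on entries that are at least $\max_j\tq_j/(1+\omega^2)$.
We only consider indices $k$ with $\lambda_k>0$, for which $0.95r\le\tq_k\le1.01r$.
For $\kappa\in[\kappa_0,\kappa_1]$, define
\begin{align*}
 \Gamma^{\rm near}&=2\tq_k\bigl(\kappa\tq_k-\zeta\nu_k(x)-(1-\zeta)\ell_k(x)\bigr),\\
 \Gamma^{\rm far}&=-W+(2\kappa-1)|x|^2\,\Xi\Bigl(W/|x|^2,\ \sum_jw_jW_j^2/|x|^4\Bigr),\\
 \Xi(A_1,A_2)&=2-A_1-\sqrt{(2-A_1)^2+2A_1^2-(d+2)A_2},\\
 \Gamma&=\chi\Bigl(\frac{|x|}{L\tq_k}\Bigr)\Gamma^{\rm near}+\Bigl(1-\chi\Bigl(\frac{|x|}{L\tq_k}\Bigr)\Bigr)\Gamma^{\rm far},
 \qquad G_{k,\kappa}=\sqrt{P^2+\Gamma}-P.
\end{align*}
The function $\Xi$ lets us express the overshoot at distant points through the $W_j$ alone.
It is used only for $|x|\ge Lr/2$, where $|W_j|\le4r|x|$.
Near the origin, $\Xi$ is smooth and $|\Xi|\le K(A_1^2+A_2)$, with $K$ depending only on $d$.
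We can therefore choose $L$ so that
\begin{align}
 |\Gamma^{\rm far}+W|\le\tfrac12\sum_jw_j|W_j|\qquad\text{for }|x|\ge Lr/2.\label{eq:far}
\end{align}

\begin{lemma}\label{lem:overshoot}
\begin{enumerate}
\item[(a)] $P^2+\Gamma\asymp(|x|+r)^2$ and $|G_{k,\kappa}|\le Kr$.
\item[(b)] Suppose that $R\le3\kappa_1r$, that $x$ does not object, and that $\kappa=R_k/\tq_k\in[\kappa_0,\kappa_1]$. Then $G_{k,\kappa}$ has the sign of $R_k-\nu_k(x)$, and $|G_{k,\kappa}|\ge c\min\{r,|R_k-\nu_k(x)|\}$.
\item[(c)] Suppose that $r=1$ and $s\le s_0$. If the penalty is omitted and $\tq$ is replaced by $\bar q$, then $\sqrt{P^2+\Gamma}\succeq cH$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $|x|\le\kappa\tq_k/2$, then $\Gamma\ge\kappa\tq_k^2$.
Otherwise $|x|\ge45dr$, and $P^2+\Gamma\ge|x|^2-8dr|x|\ge|x|^2/2$.
Both claims now follow from $|\Gamma|\le Kr(|x|+r)$.

(b) Here $\zeta=1$, so $\Gamma^{\rm near}=2\tq_k(R_k-\nu_k(x))$.
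This settles the case $|x|\le L\tq_k$.
For larger $|x|$ we have $\Gamma^{\rm near}\le-cr|x|$, and it suffices to prove the same for $\Gamma^{\rm far}$.
By \eqref{eq:cone}, all $u_j$ within distance $1/(20\kappa_1)$ of a direction attaining $r$ have $q_j\ge r/2$.
One of them has $|\ell_j(x)|\ge|x|/(100\kappa_1)$, and hence $|W_j|\ge r|x|/(200\kappa_1)$.
On the other hand, the negative part of every $W_j$ is at most $2V(x)+K\gamma r|x|\le5\theta_0r|x|$.
Since $\theta_0$ is small, \eqref{eq:far} gives
\begin{align*}
 \Gamma^{\rm far}\le-\tfrac12\sum_jw_j|W_j|+2\sum_jw_j(W_j)_-\le-cr|x|.
\end{align*}

(c) The pairs $(q,k)$ with $r=1$ and $q_k\ge1/(1+\omega^2)$ form a compact set.
The function $\sqrt{P^2+\Gamma}$ depends continuously on $(q,\tau)$ in the norm $\|\cdot\|$, also at $\tau=0$.
Indeed, (a) applies, and near $\xi=0$ its Kelvin transform is a smooth function of the polynomials
\begin{align}
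 W_j/|x|^2=2q_j\ell_j(\xi)-q_j^2|\xi|^2,\qquad \xi=x/|x|^2.\label{eq:kelvin}
\end{align}
By Lemma~\ref{lem:potential}(b), it is enough to treat $s=\tau=0$ and then choose $s_0$ small.

In that case $q_j=\ell_j(y)_+$, $1\le|y|\le1.1$, and $|u_k-y/|y||\le2\omega$.
Put $t_1=\langle y,\xi\rangle$ and $t_2=|y|^2|\xi|^2$.
The second and fourth moments of the sphere give the arguments of $\Xi$:
\begin{align*}
 A_1=2t_1-t_2,\qquad
 (d+2)A_2=4t_2+8t_1^2-12t_1t_2+3t_2^2=2A_1^2+2(2-A_1)t_2-t_2^2.
\end{align*}
Therefore $\Xi=t_2$ and $\Gamma^{\rm far}=2\kappa|y|^2-2\langle y,x\rangle$.

Next, if $V(x)=0$, then $\ell_j(x)>0$ whenever $\ell_j(y)>0$.
So $x$ is nonzero and makes an angle $O(\omega)$ with $y$, which gives $\ell_k(x)>0.95|x|$.
By compactness, $V$ is bounded away from zero on $\{|x|\le3L,\ \ell_k(x)\le0.95|x|\}$.
For small $\theta_0$, it follows that $\zeta(\nu_k-\ell_k)=0$ on $\B(0,3L)$.
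On that ball, $\Gamma^{\rm near}=2\kappa q_k^2-2q_k\ell_k(x)$ is affine, with coefficients within $O(\kappa_1\omega)$ of those of $\Gamma^{\rm far}$.
Finally,
\begin{align*}
 |x-y|^2+2\kappa|y|^2-2\langle y,x\rangle=|x-2y|^2+(2\kappa-3)|y|^2.
\end{align*}
Thus $\sqrt{P^2+\Gamma}$ is within norm $K\omega$ of $H_{2y,\sqrt{2\kappa-3}|y|}$, where $K$ depends only on $d$ and $L$.
Lemma~\ref{lem:potential}(a) and (b) finish the proof for small $\omega$.
\end{proof}

\paragraph{The Rule.}
Fix a smooth probability density $\psi$ that is positive exactly on $(\kappa_0,\kappa_1)$.
Put
\begin{align*}
 \widetilde R_k=R_k+\chi\bigl(40|\nu_k(x)/R_k-1|\bigr)\bigl(\nu_k(x)-R_k\bigr).
\end{align*}
Then $|\widetilde R_k-R_k|\le R_k/20$, and $\widetilde R_k=\nu_k(x)$ if $|\nu_k(x)-R_k|\le R_k/40$.
Using the quantities of version $v$, define
\begin{align*}
 S^v=\sum_k\lambda_k\int_0^{R_k/\tq_k}\psi(\kappa)G_{k,\kappa}\,d\kappa,\qquad
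 g^v=\sum_k\lambda_k\biggl(1-\chi\Bigl(\frac{\widetilde R_k}{10^{v+1}\kappa_0\tq_k}\Bigr)\biggr).
\end{align*}
If $r^v=0$, set $P^v=|x|$, $S^v=0$, and $g^v=1$.
Finally, let
\begin{align*}
 U^2&=\tfrac12\sum_jw_j(\ell_j(x)-h_j^0)^2,& \widehat P&=\sqrt{(P^0)^2+\tau^2(U^2-|x|^2)},& g&=\tfrac12(g^0+g^1),\\
 C^0&=\widehat P+\eta S^0,& C^1&=P^1+\eta S^1,& C&=(1-g)C^0+gC^1.
\end{align*}
Note that $\widehat P^2=\frac12(1-\tau^2)\sum_jw_j(\sigma_j^0)^2+\tau^2U^2$.

Let $\rho=R/r^0$, with $\rho=\infty$ if $r^0=0$.
In both versions, $R_k/\tq_k$ and $\widetilde R_k/\tq_k$ are at least $\rho/2$, and they are at most $2\rho$ if $\rho\le2\kappa_1$.
This gives three facts.
\begin{itemize}
\item[(F1)] If $\rho\le\kappa_0/2$, then $C=\widehat P$.
\item[(F2)] If $\rho\ge40\kappa_0$, then $g^0=1$. If $\rho\le50\kappa_0$, then $g^1=0$. So wherever $g^v$ is not locally constant, $C^v$ has weight at least $1/2$ in $C$.
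\item[(F3)] If $\rho\ge2\kappa_1$, then $g=1$ and $C$ does not depend on the radii.
\end{itemize}

\subsection{Strategyproofness}

In the next lemma, we fix $x$ and regard the $q_j$, the $W_j$, and the $R_k$ as independent variables in the formulas for $S^v$ and $g^v$.

\begin{lemma}\label{lem:partials}
Fix a version with $r>0$.
\begin{enumerate}
\item[(a)] The partial derivatives of $S^v$ in $q_j$, $W_j$, and $R_k$ are at most $K$, $K/P$, and $K$ in absolute value. Those of $g^v$ obey the same bounds divided by $r$.
\item[(b)] Suppose that $R_k\ge\nu_k(x)$ for all $k$, and that $q_j>0$, $|\sigma_j|<\theta P$, and $\ex(x)<\theta P$. Then the partial derivatives of $S^v$ and $g^v$ in $q_j$ are zero.
\item[(c)] If $\rho\le2\kappa_1$, then $\widehat P\le KP^0$ and $|C^1-C^0|\le K\tau r^0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\sigma/P$ is bounded, the derivatives of $\tq$ in $q_j$ and $W_j$ are at most $K$ and $K/P$.
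By Lemma~\ref{lem:overshoot}(a), the derivatives of $G_{k,\kappa}$ in $\tq_k$, and in $q_j$ through $\zeta$, are at most $K$; both vanish for $|x|>3Lr$.
Its direct derivative in $W_j$ is at most $K/P$.
The weights $\lambda_k$, the cutoffs in $g^v$, and the limits of integration that lie in the support of $\psi$ have derivatives at most $K/r$ in $\tq$ and $R_k$.
Combine these bounds with $|G_{k,\kappa}|\le Kr$.

(b) If $|x|>3Lr$, then all $R_k\ge2Lr$.
In this case $g^v=1$, every integral covers the support of $\psi$, and $\Gamma=\Gamma^{\rm far}$ does not depend on $k$.
So $S^v$ is a function of $x$ and the variables $W_i$ alone.

Now let $|x|\le3Lr$.
The variable $q_j$ enters only through $\zeta$ and $\tq$.
Since $V(x)<\theta rP<\theta_0r(|x|+r)$, the function $\zeta$ is locally constant.
Since $|\sigma_{\pm j}|<\theta P$, no $X_i(\sigma/P)$ varies with $q_j$, so only $\tq_j$ and $\tq_{-j}$ can vary.
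Neither formula depends on an entry of $\tq$ below $0.6r$.
This disposes of $\tq_{-j}$, and also of $\tq_j$ if $q_j<r/2$.
If $q_j\ge r/2$, then $\tq_j=\ell_j(x)$ locally, by Lemma~\ref{lem:adjusted}(b).

(c) Write $r=r^0$.
We have $|U^2-|x|^2|\le Kr(|x|+r)$, so \eqref{eq:P} gives $|\widehat P-P^0|\le K\tau r\le KP^0$.
Between the versions, each $q_j$ differs by at most $K\gamma r$, and each $W_j$ by at most $K\gamma r(|x|+r)$.
Interpolating and using (a) and \eqref{eq:P} gives $|P^1-P^0|+|S^1-S^0|\le K\gamma r/\tau\le\tau r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}(i) and (ii)]
If $r^1=0$, then $r^0\le4\gamma R$, so $C=|x|$ by (F3).
Otherwise some $h_j^1$ is positive, and $\pi_j^1(t)>0$ implies $\ell_j(t)>\gamma|t|$.
This proves (ii).

If $T=\{a\}$ with $a\ne0$, then $\rho\le2$, and (F1) gives $C=\widehat P=|x-a|$.
For the Lipschitz bound, move along a segment in $\mathcal Z$ at unit speed.
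By \eqref{eq:W} and \eqref{eq:P}, each $W_j$ changes at rate at most $KP$.
Lemma~\ref{lem:partials}(a) and (c) then bound the rates of $P^v$ and $S^v$, and the rate of $g$ multiplied by $C^1-C^0$.
The function $\widehat P$ is the Euclidean norm of a Lipschitz function of the levels.
Finally, $C$ is continuous where $r^v=0$, by (F3) and the bounds $|C^1-|x||\le Kr^1$ and $|C^0-|x||\le KR$.
\end{proof}

We now compare a misreport with the truth, first in the radii and then in the levels.

\begin{lemma}\label{lem:radii}
On $\mathcal Z$ we have $|\partial C/\partial R_k|\le K(\eta+\tau)$.
If $x$ objects in neither version, then $(R_k-\nu_k(x))\,\partial C/\partial R_k\ge0$.
\end{lemma}

\begin{proof}
By (F3), assume that $\rho\le2\kappa_1$.
The first claim follows from Lemma~\ref{lem:partials}.
For the second, $\partial S^v/\partial R_k=\lambda_k\psi(\kappa)G_{k,\kappa}/\tq_k$ with $\kappa=R_k/\tq_k$, and this has the required sign by Lemma~\ref{lem:overshoot}(b).
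The remaining terms are $\frac12(C^1-C^0)\,\partial g^v/\partial R_k$, each of absolute value at most $K\tau\lambda_k$.
Suppose that the term of version $v$ is nonzero.
Then $|R_k-\nu_k(x)|\ge R_k/40$ and $\kappa\in[9\kappa_0,230\kappa_0]$, so $|G_{k,\kappa}|\ge cr$ and $\psi(\kappa)\ge c$.
By (F2), the contribution of $S^v$ has absolute value at least $c\eta\lambda_k$, which exceeds $K\tau\lambda_k$.
\end{proof}

\begin{lemma}\label{lem:levels}
Let $h^\circ$ and $h'$ be the level vectors of $T\cup\{x\}$ and $T\cup\{x'\}$.
Fix each $R_k$ at the larger of its values for these two sets.
Then $C(x,\cdot)$ is nondecreasing along $h(t)=h^\circ+t(h'-h^\circ)$, $t\in[0,1]$.
If $T\cup\{x'\}$ has $\rho\le2\kappa_1$ and $x$ objects at $h'$ in some version, then the total increase is at least $cr^0(h')$.
\end{lemma}

\begin{proof}
The path lies in $\mathcal Z$.
A dot denotes $t\frac{d}{dt}$, and all derivatives below exist for almost every $t$.
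Fix a version with $r>0$, and write $e_j=e_j(x,q_j)$.
If $h_j'>h_j^\circ$, then the level $h_j^\circ$ is attained by $x$ itself, so $h_j^\circ=\pi_j(x)$.
Otherwise $h_j'\le h_j^\circ\le\pi_j(x)$.
In both cases $h_j^\circ$ lies between $h_j(t)$ and $\pi_j(x)$.
Since $\dot h_j=h_j-h_j^\circ$, we get
\begin{align*}
 e_j\dot q_j\le0,\qquad|\dot q_j|\le|e_j|.
\end{align*}
Let $\Theta=P^{-1}\sum_jw_j|e_j\dot q_j|$, and let $\Theta=0$ if $r=0$.
We claim that
\begin{align}
 |\dot q_j|\le K\Theta\qquad\text{if }|\sigma_j|\ge\theta P\text{ or }\ex(x)\ge\theta P.\label{eq:control}
\end{align}
We may assume that $q_j>0$, so that $|e_j-\sigma_j|\le2\gamma(|x|+r)\le\theta P/2$.
If $|\sigma_j|\ge\theta P$, then $|e_j|\ge\theta P/2$, and the claim follows.
Otherwise $|\dot q_j|\le2\theta P$.
An index $i$ attaining $\ex(x)$ has $|e_i|\ge\dot q_i=q_i-\pi_i(x)\ge\theta P$.
Thus $\Theta\ge cP$, which proves \eqref{eq:control}.

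If $|x|\ge r/2$, then $\dot W_j=2e_j\dot q_j$.
If $|x|<r/2$, there is an additional term of size at most $K\gamma r\max_i|\dot q_i|$.
In that case $P\asymp r$ and $\ex(x)\ge r/2$, so \eqref{eq:control} bounds the term by $K\gamma P\Theta$.
In either case,
\begin{align*}
 \dot P\ge c\Theta,\qquad|\dot W_j|\le KP\Theta.
\end{align*}
By Lemma~\ref{lem:partials}(b), the direct dependence of $S^v$ and $g^v$ on $q_j$ vanishes unless \eqref{eq:control} applies.
Part (a) of that lemma therefore gives $|\dot S^v|+r|\dot g^v|\le K\Theta$.

We now restore the superscripts.
Each $h_j^0$ moves away from $\ell_j(x)$, so $U$ is nondecreasing.
Where $g<1$, we have $\widehat P\le KP^0$, and so $\widehat P$ grows at rate at least $c\Theta^0$.
Thus $\dot C^v\ge(c-K\eta)\Theta^v$ wherever $C^v$ has positive weight.
Also $|\dot g^v||C^1-C^0|\le K\tau\Theta^v$, and by (F2) this term occurs only where $C^v$ has weight at least $1/2$.
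Hence
\begin{align}
 \dot C\ge c\bigl((1-g)\Theta^0+g\Theta^1\bigr)\ge0.\label{eq:monotone}
\end{align}

For the last claim, put $r'=r^0(h')$.
Since $x$ objects, some $j$ has $h_j'\ge cr'$ and $h_j'-\ell_j(x)\ge c(|x|+r')$.
This holds in both versions, because their levels at $t=1$ differ by at most $K\gamma r'$.
In both versions, therefore, $h_j^\circ=\pi_j(x)$ and $h_j'-h_j^\circ\asymp|x|+r'$.
On a final interval of length $cr'/(|x|+r')$, we then have $q_j>0$ and $|e_j|\ge\dot q_j\ge c(|x|+r')$.
Since $P$ is nondecreasing in $t$, it is at most $K(|x|+r')$.
So $\Theta^0,\Theta^1\ge c(|x|+r')$ on this interval, and integrating \eqref{eq:monotone} gives an increase of at least $cr'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}(iii)]
We move from $z(T\cup\{x'\})$ to $z(T\cup\{x\})$ along three segments in $\mathcal Z$.
First raise the radii that are below their truthful values, then move the levels to their truthful values, and finally lower the remaining radii.

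The second step does not increase $C(x,\cdot)$, by Lemma~\ref{lem:levels}.
In the third step, $V(x)=0$ in both versions and $R_k\ge\nu_k(x)$, so Lemma~\ref{lem:radii} shows that $C(x,\cdot)$ does not increase.
A radius raised in the first step has truthful value $\nu_k(x)$.
By Lemma~\ref{lem:radii} and (F3), this step can increase $C(x,\cdot)$ only if $x$ objects at $h'$ and $T\cup\{x'\}$ has $\rho\le2\kappa_1$.
The increase is then at most $K(\eta+\tau)r^0(h')$, because $C$ stops changing once $\rho\ge2\kappa_1$.
In that case the second step decreases $C(x,\cdot)$ by at least $cr^0(h')$, which is larger.
\end{proof}

\subsection{Realizability}

\begin{proof}[Proof of Proposition~\ref{prop:core}(iv)]
Let $z=z(T)$.
If $r^1=0$, then $C=|x|$.
If $\rho\le\kappa_0/2$, then $C=\widehat P$.
The square of $\widehat P$ is nonnegative and equals $|x|^2$ plus an affine function, so $\widehat P$ has the form $H_{y',s'}$ and is realizable.
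Assume from now on that $r^1>0$ and $\rho>\kappa_0/2$.

Let $q=q^0$ if $\rho\le2\kappa_1$, and $q=q^1$ otherwise.
The construction commutes with scaling, so assume that $\max_jq_j=1$.
Let $\overline C$ be the function obtained from $C$ by using $q$ in both versions and omitting the penalty.
The two versions then share $P$, $\tq$, and $S$, and
\begin{align*}
 \overline C=P+(1-g)(\widehat P-P)+\eta S.
\end{align*}
Now $P$ also has the form $H_{y',s'}$.
We first prove that $\overline C\succeq cP$.

The middle term is present only if $\rho\le2\kappa_1$.
In that case some $j$ has $\max_T\ell_j\ge R/2\ge2$, while $\min_T\ell_j\le1$.
The terms $\pm j$ of $U^2$ then give $U\ge c$.
Thus $U\asymp|x|+1$ and $\widehat P\asymp P$, and Lemma~\ref{lem:potential}(a) gives $\widehat P\succeq cP$.

\emph{Case 1: $s>s_0$.}
Here $P\asymp H$.
On bounded sets, all $x$-derivatives of $S$ and $g$ are bounded independently of $\tau$; the functions $\nu_k$ are not used near the origin.
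For $|x|\ge K$, the quantities $\tq$, $\lambda_k$, and $g$ are constant, and the Kelvin transform of $S$ is a smooth function of the polynomials \eqref{eq:kelvin}.
Hence $\|S\|\le K$.
Since $\widehat P-P=\tau^2(U^2-|x|^2)/(\widehat P+P)$, the middle term has norm at most $K\tau^2$.
Lemma~\ref{lem:potential} gives $\overline C\succeq P-K(\eta+\tau)H\succeq P/2$.

\emph{Case 2: $s\le s_0$.}
Put $s_1=s+\tau$.
We first replace $\tq$ by the constant vector $\bar q$.
By Lemma~\ref{lem:adjusted}(a), this changes $\overline C$ only on $\B(y,Ks_1)$.
On that ball, \eqref{eq:P} gives
\begin{align*}
 |\partial^\alpha(\tq-\bar q)|+|\partial^\alpha P|\le Ks_1^{1-|\alpha|},\qquad
 |\partial^\alpha(\widehat P-P)|\le K\tau s_1^{-|\alpha|},
\end{align*}
where the second bound is needed only if $\rho\le2\kappa_1$.
Regard $\overline C$ as a function of $x$ and $\tq$.
Its derivatives of positive order in $\tq$ and of order $\alpha$ in $x$ are at most $K(\eta+\tau)s_1^{-|\alpha|}$.
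Integrating from $\bar q$ to $\tq$ shows that the change has derivatives at most $K(\eta+\tau)s_1^{1-|\alpha|}$.
By Lemma~\ref{lem:potential}, it is $\succeq-K(\eta+\tau)P$.

After this replacement the $\lambda_k$ are constants.
Let $\Phi=\sum_k\lambda_k\int_0^{R_k/q_k}\psi\in[0,1]$.
Lemma~\ref{lem:overshoot}(c) gives $S\succeq c\Phi H-\Phi P$.

Next replace each $\widetilde R_k$ by $R_k$, which turns $g$ into a constant $\bar g\in[0,1]$.
The term of index $k$ changes only if $R_k/q_k\in[9\kappa_0,230\kappa_0]$, and these indices have total weight at most $K\Phi$.
The change is confined to $8\kappa_0\le|x|\le K$, where $\widehat P-P$ and its derivatives are at most $K\tau^2$.
So the resulting change in $\overline C$ has norm at most $K\tau\Phi$.
Altogether,
\begin{align*}
 \overline C\succeq\bar gP+(1-\bar g)\widehat P-K(\eta+\tau)P+(c\eta-K\tau)\Phi H\succeq cP.
\end{align*}

\emph{Restoring $\gamma$.}
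Since $P\succeq K_\tau^{-1}H$, it remains to show that $C-\overline C\succeq-K_\tau\gamma H$.
Restoring $q^1$ in version $1$ moves each $q_j$ by at most $K\gamma$.
The formulas without the penalty are smooth in $q$, so this changes the function by at most $K_\tau\gamma$ in norm.

Now restore the penalty.
It vanishes near the origin, so on bounded sets the resulting change and its derivatives are at most $K_\tau\gamma$.
For $|x|\ge K$, the function $g$ is a constant $g_\infty\in[0,1]$, and $C^0$ is unaffected.
Near $\xi=0$, the Kelvin transform of the change is therefore
\begin{align*}
 g_\infty\bigl(\Psi(a(\xi)-\gamma a'(\xi))-\Psi(a(\xi))\bigr),\qquad
 a_j'(\xi)=2q_j|\xi|+\tfrac43(q_j|\xi|)^{3/2}.
\end{align*}
Here $q=q^1$, the $a_j(\xi)$ are the polynomials \eqref{eq:kelvin}, and $\Psi(a)$ is $(1-(1-\tau^2)\sum_jw_ja_j)^{1/2}$ plus $\eta$ times a function with bounded derivatives.
In particular, $-\partial_j\Psi(0)\asymp1$.
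We have
\begin{align*}
 \frac{\Psi(a-\gamma a')-\Psi(a)}{\gamma}
 =-\sum_ja_j'\int_0^1\partial_j\Psi(a-t\gamma a')\,dt
 =b_1|\xi|+b_2|\xi|^{3/2}+f_0(\xi),
\end{align*}
where $b_1,b_2\asymp1$ and $|\partial^\alpha f_0|\le K|\xi|^{2-|\alpha|}$.
After multiplication by a cutoff near $0$, this function satisfies the hypotheses of Lemma~\ref{lem:potential}(c).
The rest of the change has norm at most $K_\tau\gamma$.
Parts (b) and (c) of that lemma, followed by the Kelvin transform, give $C-\overline C\succeq-K_\tau\gamma H$.
Thus $C$ is realizable for small $\gamma$.
\end{proof}

\subsection{The Mechanism}\label{subsec:mechanism}

All parameters are now fixed, and $K$ denotes a constant depending only on $d$.
To tolerate outliers, we would like to apply $C$ to a sample of the agents.
An ordinary sample could fall inside a cone even when the prediction is optimal.
Signed sampling weights exclude this event entirely.

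\begin{lemma}\label{lem:sampling}
For every $n$ there is a function $\widehat C(x,\bx)$, symmetric in the reports and realizable in $x$, with the following properties.
\begin{enumerate}
\item[(a)] $\widehat C(x_i,\bx)\le\widehat C(x_i,(x_i',\bx_{-i}))$ for all $\bx$, $i$, and $x_i'$.
\item[(b)] If the origin is optimal for $\bx$, then $\widehat C(x,\bx)=|x|$.
\item[(c)] $\sum_i\widehat C(x_i,\bx)\le K\OPT(\bx)$.
\item[(d)] $|\widehat C(x,\bx)-\widehat C(x,\bx')|\le A\sum_i|x_i-x_i'|$ for some $A=A(n,d)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta=\gamma/2$ and $F(t)=(1-t/(\delta n))_+^{D+1}$.
By M\"obius inversion, there is a unique signed measure $\mu$ on subsets $T\subseteq N$ such that
\begin{align*}
 \mu\{T:T\cap Z=\emptyset\}=F(|Z|)\qquad\text{for all }Z\subseteq N.
\end{align*}
It is symmetric, has total mass one, and gives no mass to $T=\emptyset$.
Identifying agents with their reports, put $\widehat C(x,\bx)=\sum_{T\ne\emptyset}\mu(T)\,C(x,z(T))$.
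Part (d) follows from Proposition~\ref{prop:core}(i).

For disjoint $I,Z$ with $|I|\le D+1$, inclusion--exclusion gives
\begin{align*}
 \mu\{T:T\supseteq I,\ T\cap Z=\emptyset\}=\sum_{I'\subseteq I}(-1)^{|I'|}F(|Z|+|I'|)\ge0,
\end{align*}
because $(-1)^mF^{(m)}\ge0$ for $m\le D+1$.
Consider an event requiring that $T$ avoid one given set and meet each of at most $D+1$ given sets.
Specifying the smallest element of $T$ in each of those sets splits the event into disjoint events of the displayed form.
So it has nonnegative measure.

The event $z(T)=z$ is of this kind.
It requires $T$ to avoid all agents with $\varphi_l(x_i)<z_l$ for some $l$, and to meet $\{i:\varphi_l(x_i)=z_l\}$ for each $l$.
Hence $\mu$ induces a probability distribution on $z$, and $\widehat C(\cdot,\bx)$ is a convex combination of realizable functions.

(a) The terms with $i\notin T$ do not depend on agent $i$'s report.
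Group the others by $z(T\setminus\{i\})$, with $T=\{i\}$ as a separate group.
Each group has nonnegative measure, since it adds only the requirement that $T$ meet $\{i\}$.
For either report of $i$, the vector $z(T)$ is constant on the group.
Now apply Proposition~\ref{prop:core}(iii) to each group.

(b) Suppose that some $z$ of positive probability has $C(\cdot,z)\ne|\cdot|$, and take $l$ and $u$ from Proposition~\ref{prop:core}(ii).
Then $0<\Pr[z_l>0]=F(|\{i:\varphi_l(x_i)\le0\}|)$.
So more than $(1-\delta)n$ agents satisfy $\langle u,x_i\rangle>\gamma|x_i|$.
The derivative of the social cost at the origin in direction $u$ is then at most $-\gamma(1-\delta)n+\delta n<0$, and the origin is not optimal.

(c) Let $f$ be optimal, and let $m(t)$ be the number of agents with $|\varphi_l(x_i)-\varphi_l(f)|>t$.
Then
\begin{align*}
 \Pr\bigl[|z_l-\varphi_l(f)|>t\bigr]\le1-F(m(t))+F(n-m(t))\le\Bigl(\frac{D+1}{\delta}+1\Bigr)\frac{m(t)}{n}.
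\end{align*}
Since $\varphi_l$ is Lipschitz, integrating over $t$ gives $\E|z-z(\{f\})|\le K\OPT(\bx)/n$.
By Proposition~\ref{prop:core}(i), $\widehat C(x_i,\bx)\le|x_i-f|+K\OPT(\bx)/n$.
Sum over $i$.
\end{proof}

It remains to remove the surcharge.
This is the only step that involves $\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Sigma=\sum_i|x_i|$.
Comparing with the all-zero profile in Lemma~\ref{lem:sampling}(d) gives $|\widehat C(x,\bx)-|x||\le A\Sigma$.
Hence $\widehat C(x,\bx)=\E|x-Y|+b$ for a random point $Y$ and a number $b\ge0$, which we choose symmetrically in the reports.
For a fixed unit vector $u$,
\begin{align*}
 b=\lim_{t\to\infty}\Bigl(\tfrac12\widehat C(tu,\bx)+\tfrac12\widehat C(-tu,\bx)-t\Bigr).
\end{align*}
So $b$ satisfies the Lipschitz bound in (d), and $b\le A\Sigma$.

Let $t=\Lambda\Sigma$ for a large $\Lambda\ge4A$.
Define $M'$ to return each of $tu$ and $-tu$ with probability $b/(2t)$, and to return $Y$ otherwise.
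If $\Sigma=0$, it returns the origin.
The expected distance from $x$ to the output is $\widehat C(x,\bx)+\mathrm{Err}(x,\bx)$, where
\begin{align*}
 \mathrm{Err}(x,\bx)=\frac bt\bigl(\Omega+|x|+b-\widehat C(x,\bx)\bigr),\qquad
 \Omega=\frac{|x-tu|+|x+tu|}2-t-|x|\in[-|x|,0].
\end{align*}

Suppose that an agent at $x$ reports $x'$, and let $\Sigma_0\ge|x|$ be the truthful value of $\Sigma$.
We claim that $\mathrm{Err}(x,\cdot)$ changes by $O(A^2/\Lambda)|x-x'|$.
If $|x-x'|\ge\Sigma_0/2$, this follows from $|\mathrm{Err}|\le(A/\Lambda)(|x|+2A\Sigma)$.
Otherwise $\Sigma\ge\Sigma_0/2$ along the segment from $x$ to $x'$.
There the factor $b/t$ is at most $A/\Lambda$ and changes at rate $O(A/(\Lambda\Sigma))$.
The other factor is $O(A\Sigma)$ and changes at rate $O(A)$, since $|\partial\Omega/\partial t|=O(|x|/t)$.
This proves the claim.
Choose $\Lambda$ so that the change is at most $\eps|x-x'|/n$.
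By Lemma~\ref{lem:sampling}(a), a misreport gains at most this amount under $M'$.

The final mechanism runs $M'$ with probability $1-\eps$ and returns a uniformly random report with probability $\eps$.
The second branch adds exactly $\eps|x-x'|/n$ to the expected cost of an agent who misreports.
The mechanism is therefore strategyproof in expectation, and it is anonymous.

By the triangle inequality, a random report has expected social cost at most $2\OPT(\bx)$.
If the prediction is optimal, Lemma~\ref{lem:sampling}(b) at $x=0$ gives $b=0$ and $Y=0$.
Then $M'$ returns the prediction, and the ratio is at most $(1-\eps)+2\eps=1+\eps$.
For any prediction, $\mathrm{Err}(x_i,\bx)\le b|x_i|/t\le b\le\widehat C(x_i,\bx)$.
By Lemma~\ref{lem:sampling}(c), the ratio is at most $B_d=2K+2$, which depends on neither $\eps$ nor $n$.
\end{proof}

\section{Tight Bounds at Perfect Consistency}\label{sec:perfect}

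We now show that Theorem~\ref{thm:main} fails at $\eps=0$.
The argument applies to all $\ell_p$ distances other than the two endpoints.

\begin{theorem}\label{thm:perfect}
Let $d\ge2$, $1<p<+\infty$, and $n\ge4$.
In $\ell_p(\R^d)$ with $n$ agents, every $1$-consistent mechanism that is strategyproof in expectation has robustness at least $n/2-1$.
Some deterministic strategyproof mechanism is $1$-consistent and $(n+1)$-robust.
\end{theorem}

Write $\|\cdot\|_*$ for the norm dual to $\|\cdot\|_p$.
Both norms are differentiable away from zero and strictly convex.
The next lemma says that a long sum of dual unit vectors can be shortened by replacing one of them, even if the replacement is confined to a given halfspace.

\begin{lemma}\label{lem:balance}
Let $g_1,\dots,g_m$ be dual unit vectors whose sum $S$ has $\mu=\|S\|_*>1$, and let $v\ne0$.
There are an index $i$ and a dual unit vector $g$ with $\langle g,v\rangle>0$ and $\|S-g_i+g\|_*<\mu$.
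\end{lemma}

\begin{proof}
By continuity, it suffices to find such a $g$ with $\langle g,v\rangle\ge0$.

Suppose first that $\langle S,v\rangle>0$, and choose $i$ with $\langle g_i,v\rangle>0$.
If no suitable $g$ exists, then $g_i$ is a local minimizer of $g\mapsto\|S-g_i+g\|_*$ on the dual unit sphere.
The Lagrange condition gives $g_i=\pm S/\mu$, and the sign is positive because $\langle g_i,v\rangle>0$.
Then $S-g_i=(\mu-1)g_i$.
By strict convexity, every unit vector $g\ne g_i$ gives a norm below $\mu$.
Since $d\ge2$, this contradicts local minimality.

Now suppose that $\langle S,v\rangle\le0$.
Let $I=\{i:g_i\ne-S/\mu\}$ and $k=m-|I|$.
Then $\sum_{i\in I}g_i=(1+k/\mu)S$, so $|I|\ge\mu+k>1+k/\mu$.
Hence $\sum_{i\in I}(S-g_i)$ is a positive multiple of $S$, and some $i\in I$ has $\langle S-g_i,v\rangle\le0$.
Take $g=-(S-g_i)/\|S-g_i\|_*$.
Strict convexity gives $0<\|S-g_i\|_*<\mu+1$, so the new norm $\bigl|\|S-g_i\|_*-1\bigr|$ is below $\mu$.
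\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
For the upper bound, use the minimum bounding box mechanism of Agrawal et al.\ \cite{agrawal}, which clips each coordinate of the prediction to the range of the reports.
It is a coordinate-wise median with $n-1$ virtual agents, so it is strategyproof.
Every optimal facility $f$ lies in the box, which gives $1$-consistency.
Any point $y$ of the box satisfies $|y_j-f_j|\le\sum_i|x_{ij}-f_j|$ in each coordinate.
Thus $\|y-f\|_p\le\OPT(\bx)$, and the ratio is at most $n+1$.

For the lower bound, keep two agents at the prediction $0$ and place the other $m=n-2$ agents at nonzero points.
Call such a profile \emph{biased} if the output $Y$ has $\E Y\ne0$.
We show that no profile is biased.

Associate with a biased profile the gradients $g_i=\nabla\|x_i\|_p$, $i\le m$, which are dual unit vectors, and the direction $v=\E Y/\|\E Y\|_p$.
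Let $g$ be a dual unit vector with $\langle g,v\rangle>0$, and choose $u$ with $\nabla\|u\|_p=g$.
By dominated convergence,
\begin{align*}
 \|tu\|_p-\E\|tu-Y\|_p\longrightarrow\langle g,\E Y\rangle>0\qquad(t\to\infty).
\end{align*}
Move any agent $i\le m$ to $tu$ for a large $t$, and let $Y'$ be the new output.
She could still report her old location, so $\E\|tu-Y'\|_p<\|tu\|_p$.
By Jensen's inequality, $\E Y'\ne0$.
Thus we can replace $g_i$ by $g$ and keep the profile biased.

Suppose that a biased profile exists.
The tuples $(g_1,\dots,g_m,v)$ of biased profiles have compact closure.
Choose a tuple in this closure that minimizes $\mu=\|\sum_ig_i\|_*$.
If $\mu>1$, take $i$ and $g$ from Lemma~\ref{lem:balance}.
Both inequalities in that lemma are strict, so they also hold for a nearby tuple of a biased profile.
The replacement then gives a biased profile whose sum has norm below $\mu$, a contradiction.
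Hence $\mu\le1$, and some biased profile $\bx$ has $\|\sum_ig_i\|_*<2$.
By convexity,
\begin{align*}
 \SC(\bx,y)\ge\SC(\bx,0)+\Bigl(2-\Bigl\|\sum_ig_i\Bigr\|_*\Bigr)\|y\|_p\qquad\text{for all }y.
\end{align*}
So the prediction is the unique optimum, and $1$-consistency forces $Y=0$ almost surely.
This contradicts the assumption that $\bx$ is biased.

Finally, place all $m$ agents at one point $a\ne0$.
Since $\E Y=0$, the expected social cost is at least $(n-2)\|a\|_p$, whereas $\OPT(\bx)\le2\|a\|_p$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In every Euclidean space, a mechanism that is strategyproof in expectation can follow a correct prediction with probability arbitrarily close to one while keeping a fixed worst-case guarantee.
The divergence in the guarantees of CMP is therefore not a consequence of truthfulness alone.
Insisting on probability one raises the optimal robustness to $\Theta(n)$.

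Several questions remain open.
Our constant $B_d$ is large and depends on the dimension, and we do not know whether a dimension-independent bound exists.
Lemma~\ref{lem:potential} relies on Euclidean geometry, so Theorem~\ref{thm:main} does not cover other $\ell_p$ distances.
Finally, our guarantees hold in expectation, and under a wrong prediction the mechanism occasionally chooses a very distant facility.
It would be interesting to determine the trade-off when the variance of the approximation ratio must also be bounded.

\paragraph{AI Use Statement.}
The results and text of this paper were produced by an AI system.
The proofs have not been refereed or formally verified.

\end{document}
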